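# Sharp step sizes and local rates for the outer approximated projection and contraction method with relaxation and inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much relaxation and inertia can gain in the projection and contraction method when the constraints are replaced by their linearizations. Let the operator be monotone and $L$-Lipschitz. Let $\Lambda$ bound the sum of the Lipschitz constants of the constraint gradients, weighted by a Lagrange multiplier. Existing analyses cover constant step sizes $\gamma=O(1/\Lambda)$. We prove strong convergence to the minimum-norm solution whenever $\gamma^3L^2\Lambda<2(1-\gamma L)$, provided that the method is sufficiently under-relaxed and the usual conditions on the anchoring and inertial terms hold. The cube-root order is sharp as $\Lambda/L\to\infty$.

We then consider the unanchored method on $\mu$-strongly monotone problems with a nondegenerate solution, with $\kappa=L/\mu\ge2$ and $\chi=\Lambda/L\ge1000$. Under the best constant parameters, with $\gamma<1/L$ and nonnegative inertia, the worst-case local number of iterations per digit is of exact order $\min\{\kappa\chi^{2/3},\kappa^{3/2}\chi^{1/2}\}$. For $\kappa\ge\chi$ it rises to $\kappa\chi$ if inertia is omitted or if the relaxation parameter is at least $1/4$. In this regime the two techniques together give a polynomial gain that neither gives alone.

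**Mathematics Subject Classification:** 47J20; 47J25; 65K15; 90C25

**Keywords:** Projection and contraction method; Sublevel sets; Relaxation technique; Inertial technique; Step-size threshold; Linear convergence

## 1 Introduction

Consider a real Hilbert space $H$, a monotone $L$-Lipschitz operator $F:H\to H$, and convex functions $c_1,\dots,c_k$ whose gradients $c_i'$ are $L_i$-Lipschitz. Put $C=\{z:c_i(z)\le0,\ 1\le i\le k\}$. The variational inequality (VI) asks for $p\in C$ with

$$\langle Fp,z-p\rangle\ge0,\quad\forall z\in C. \tag{1}$$

We write $VI(C,F)$ for its solution set.

The projection and contraction method of Sun [18] and He [12] solves (1) with one projection onto $C$ per iteration and any step size $\gamma<1/L$. Since that projection may be expensive, outer approximation methods, which go back to Fukushima [10] (see also Censor et al. [9]), project instead onto the polyhedron

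$$C(w)=\{z:c_i(w)+\langle c_i'(w),z-w\rangle\le0,\ 1\le i\le k\}\supset C. \tag{2}$$

The cost of this substitution is measured by a bound $\Lambda\ge\sum_i\lambda_iL_i$, where $\lambda$ is a Lagrange multiplier. The step-size conditions of He et al. [13, 14] and of Ma and Wang [16] are all of the type $\gamma=O(1/\Lambda)$. The step size in the recent primal extragradient method of Yao et al. [21] also decreases in inverse proportion to the Lipschitz constants of the constraint gradients. Zhang et al. [22] avoid multipliers, but use steps that vanish with the target accuracy.

Uzor et al. [19] combined (2) with the classical contraction step, a relaxation parameter $\ell\in(0,2)$, an inertial term, and anchoring towards the origin. They proved strong convergence to the minimum-norm solution when the parameter $\delta$ of their step-size rule satisfies

$$\delta<\frac{2-\ell}{2-\ell+2K}, \tag{3}$$

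where $K$ bounds the sum of the multipliers. Relaxation and inertia are included in order to make the method faster, and the experiments in [19] use $\ell=1/4$.

*Remark 1.1* The convergence theory in [19] does not show a substantial benefit from either technique. By (3), even $\ell\to0$ leaves $\delta<1/(1+K)$, and inertia enters the proof only as a perturbation. For other splitting methods, under-relaxation is known to permit more inertia [3, 8], and the effect of these techniques on linear iterations has been studied through spectra [5, 15]. As far as we know, their effect on the dependence on $\Lambda$ has not been examined.

We therefore ask: *how much of the cost of linearizing the constraints can relaxation and inertia recover?* We answer this for constant step sizes.

First, under-relaxation raises the admissible step size from order $\Lambda^{-1}$ to order $(L^2\Lambda)^{-1/3}$. The strong convergence result of [19] remains true under the condition

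$$\gamma L<1,\qquad \ell(1+\gamma\Lambda)+\frac{\gamma^3L^2\Lambda}{1-\gamma L}<2$$

(Theorem 4.2). Now drop anchoring and inertia, take $\ell$ small, and let $\Lambda/L\to\infty$. The critical value of $\gamma^3L^2\Lambda$ is then $2+o(1)$ for global convergence of the residual to zero. It is $4+o(1)$ for local linear convergence at nondegenerate solutions of strongly monotone problems (Theorems 4.2 and 5.3, Proposition 4.5).

Second, these long steps yield a faster method when they are combined with inertia. Let $F$ be $\mu$-strongly monotone, let the solution be nondegenerate, and omit the anchoring. Suppose that $\kappa=L/\mu\ge2$ and $\chi=\Lambda/L\ge1000$. The table gives the worst-case local number of iterations per digit under the best constant parameters, where $\gamma<1/L$ and $\tau\ge0$ is the inertial parameter. Each entry is both an upper and a lower bound, up to absolute constants (Theorem 5.4).

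| Parameters allowed | Iterations per digit |
|---|---|
| any $\ell$, $\tau=0$ | $\kappa\chi$ |
| $\ell\ge1/4$, any $\tau$ | $\min\{\kappa\chi,\ \kappa^{3/2}\chi^{1/2}\}$ |
| any $\ell$, any $\tau$ | $\min\{\kappa\chi^{2/3},\ \kappa^{3/2}\chi^{1/2}\}$ |

The operator $F$ need not be differentiable. With a simple safeguard on the inertia, the same asymptotic rates hold from every starting point (Corollary 4.8).

The lower bounds concern this method only. The schemes of Zhang and Lan [23] for minimization and of Wu et al. [20] for VIs linearize the constraints along a separate averaged sequence. They need only $O(\epsilon^{-1/2})$ linearizations for accuracy $\epsilon$, in the VI case with an inner loop for $F$.

Section 2 collects auxiliary facts, and Section 3 states the algorithm and the assumptions. Section 4 proves the convergence results. Section 5 gives the examples that show their sharpness, and Section 6 concludes.

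## 2 Preliminaries

We use the following standard facts [6]. If $D$ is nonempty, closed and convex, then $y=P_Dx$ if and only if $y\in D$ and $\langle x-y,y-z\rangle\ge0$ for all $z\in D$. By Minty's lemma, $x\in C$ solves (1) if and only if $\langle Fz,z-x\rangle\ge0$ for all $z\in C$. In particular, $VI(C,F)$ is closed and convex. If $f\ge0$ is convex and $f'$ is $b$-Lipschitz, then

$$f(z)\le f(x)+\langle f'(x),z-x\rangle+\tfrac b2\|z-x\|^2,\qquad\|f'(x)\|^2\le2bf(x). \tag{4}$$

**Lemma 2.1** [17] *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_jt_{n_j}\le0$ for every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

**Lemma 2.2** *Let $\|e\|\le a\|r\|$ with $0\le a<1$. Put $d=r-e$ and $\psi=\langle r,d\rangle/\|d\|^2$, with $\psi=1$ if $r=0$. Then*

$$\langle r,d\rangle\ge(1-a)\|r\|^2,\qquad\|\psi d\|\le\|r\|,\qquad\frac1{1+a}\le\psi\le\frac1{1-a}.$$

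*Proof* The first two bounds follow from the Cauchy–Schwarz inequality. The upper bound on $\psi$ then follows from $\|d\|\ge(1-a)\|r\|$. For the lower bound, note that

$$(1+a)\langle r,d\rangle-\|d\|^2=a\|r\|^2+(1-a)\langle e,r\rangle-\|e\|^2\ge0.\qquad\square$$

**Lemma 2.3** *Let $\tau\ge0$, $\zeta\in\mathbb C$ and $\varrho=|1-\zeta|$. Suppose that both roots of $z^2=(1-\zeta)((1+\tau)z-\tau)$ have modulus at most $1-\varepsilon<1$. Then $\varrho<1$, $\tau\varrho<1$, and*

$$\tau(1+\tau)^2\varrho\,(\operatorname{Im}\zeta)^2\le4(1-\tau\varrho)^2(1-\varrho). \tag{5}$$

*If $\zeta$ is real, then also $2-(1+\tau)(1-\zeta)\le2\zeta/\varepsilon$.*

*Proof* By the Schur–Cohn criterion, the roots of $z^2+a_1z+a_0$ lie in the open unit disc if and only if $|a_1-\bar a_1a_0|<1-|a_0|^2$. With $c=1-\zeta$, this reads

$$(1+\tau)\varrho\,|1-\tau\bar c|<1-\tau^2\varrho^2 .$$

Hence $\tau\varrho<1$. Since $|1-\tau\bar c|\ge1-\tau\varrho$, we also get $\varrho<1$. Now square the inequality, and use

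$$|1-\tau\bar c|^2=(1-\tau\varrho)^2+2\tau(\varrho-\operatorname{Re}c),\qquad2\varrho(\varrho-\operatorname{Re}c)\ge(\operatorname{Im}c)^2 .$$

This bounds the left side of (5) by $(1-\tau\varrho)^2(1-\varrho)(1+\varrho+2\tau\varrho)$, which proves (5). Finally, if $\zeta$ is real, then $\zeta>0$, and the roots $z_1,z_2$ satisfy

$$\frac{2-(1+\tau)(1-\zeta)}{\zeta}=\frac1{1-z_1}+\frac1{1-z_2}\le\frac2\varepsilon.\qquad\square$$

## 3 The method

**Assumption A**

(A1) $F$ is $L$-Lipschitz with $L>0$, and $\langle Fx-Fz,x-z\rangle\ge\mu\|x-z\|^2$ on $H$, where $\mu\ge0$.

(A2) Each $c_i$ is convex and differentiable on $H$, and $c_i'$ is $L_i$-Lipschitz.

(A3) $VI(C,F)\ne\emptyset$. For its minimum-norm element $p$ there are $\lambda_i\ge0$ and $\Lambda>0$ with

$$Fp+\sum_i\lambda_ic_i'(p)=0,\qquad\lambda_ic_i(p)=0,\qquad\sum_i\lambda_iL_i\le\Lambda .$$

Throughout, $0<\gamma<1/L$ and $0<\ell<2$, and we write

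$$a=\gamma L,\qquad b=\gamma\Lambda,\qquad m=\gamma\mu,\qquad\chi=\Lambda/L,\qquad\kappa=L/\mu\ \ (\text{if }\mu>0).$$

**Assumption B** $\displaystyle\vartheta:=2-\ell(1+b)-\frac{a^2b}{1-a}>0.$

The next assumption is used only for local rates. It is what we mean by a strongly monotone problem with a nondegenerate solution.

**Assumption C** We have $\mu>0$. For $i\in\mathcal A:=\{i:c_i(p)=0\}$, the vectors $c_i'(p)$ are linearly independent, $\lambda_i>0$, and $c_i'$ is Fréchet differentiable at $p$.

For $w\in H$ define

$$y=P_{C(w)}(w-\gamma Fw),\qquad r=w-y,\qquad e=\gamma(Fw-Fy),\qquad d=r-e.$$

Then $\|e\|\le a\|r\|$. With $\psi=\psi(w)$ as in Lemma 2.2, put $Tw=w-\ell\psi d$.

**Algorithm 3.1** (the method of [19] with a constant step size)

*Step 0.* Choose $x_0,x_1\in H$ and set $n=1$.

*Step 1.* Choose $\alpha_n\in[0,1)$ and $\tau_n\ge0$, and compute $w_n=(1-\alpha_n)\big(x_n+\tau_n(x_n-x_{n-1})\big)$.

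*Step 2.* Compute $y_n=P_{C(w_n)}(w_n-\gamma Fw_n)$.

*Step 3.* Put $x_{n+1}=Tw_n$, increase $n$ by one, and return to Step 1.

*Remark 3.2* Condition (A3)(iv) of [19] requires $\|Fz\|\le K\|g\|$ for every boundary point $z$ of $C$ and every convex combination $g$ of the gradients active at $z$. It gives our (A3) with $\Lambda=K\max_iL_i$; see [19, Lemma 2.10 and (44)].

The step-size rule of [19] produces a constant step when its summable increments are zero and its initial value is $\gamma\le\delta/(L+\max_iL_i)$. In that case $a\le\delta$ and $b\le K\delta$, so (3) gives $\ell+2b/(1-a)<2$. This forces $b<1$. It also implies Assumption B, because $\ell(1-a)+a^2\le2$. In contrast, Assumption B allows arbitrarily large $b$ when $a$ and $\ell$ are small.

**Definition 3.3** A triple $(\gamma,\ell,\tau)$ has *local rate* $\varepsilon\in(0,1)$ on a given problem if there is a constant $M$ such that Algorithm 3.1 with $\alpha_n=0$ and $\tau_n=\tau$ satisfies

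$$\|x_n-p\|\le M(1-\varepsilon)^n\big(\|x_0-p\|+\|x_1-p\|\big)$$

for all $n$ and all $x_0,x_1$ in some neighbourhood of $p$.

Thus $1/\varepsilon$ measures the asymptotic number of iterations per digit.

## 4 Convergence analysis

For large $b$, the map $T$ need not decrease the distance to $p$. We therefore add the Lagrangian to the squared distance:

$$f(x)=\gamma\Big(\langle Fp,x-p\rangle+\sum_i\lambda_ic_i(x)\Big),\qquad V(x)=\tfrac12\|x-p\|^2+f(x).$$

The function $f$ is convex, $f'$ is $b$-Lipschitz, $f(p)=0$ and $f'(p)=0$. Hence $f\ge0$.

Functions of this form, with the Bregman distance of an objective in place of $f$, were used for projected and proximal gradient flows by Bolte [7] and by Abbas and Attouch [1]. Here the constraints take the place of the objective, and the correction $e$ produces the cube root.

**Lemma 4.1** *Let Assumptions A and B hold, and put $\eta=\ell\vartheta(1-a)/8$. For every $w\in H$,*

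$$V(Tw)\le V(w)-\eta\big(\|r\|^2+f(w)+m\|y-p\|^2\big)\le(1-\eta m)V(w). \tag{6}$$

*Proof* Since $C\subset C(w)$, the projection inequality gives

$$\langle d,y-z\rangle\ge\gamma\langle Fy,y-z\rangle,\quad\forall z\in C. \tag{7}$$

Let $g=f'(w)$. Since $y\in C(w)$,

$$f(w)-\langle g,r\rangle=\gamma\langle Fp,y-p\rangle+\gamma\sum_i\lambda_i\big(c_i(w)+\langle c_i'(w),y-w\rangle\big)\le\gamma\langle Fp,y-p\rangle .$$

Together with (7) for $z=p$ and (A1), this yields

$$\langle d,y-p\rangle\ge m\|y-p\|^2+f(w)-\langle g,r\rangle. \tag{8}$$

We have $V'(w)=(y-p)+r+g$ and $d=r-e$. The term $\langle g,r\rangle$ therefore cancels, and

$$\langle V'(w),d\rangle\ge m\|y-p\|^2+\langle r,d\rangle+f(w)-\langle g,e\rangle. \tag{9}$$

Put $X=\langle r,d\rangle^{1/2}$, $Y=f(w)^{1/2}$ and $\sigma=\big(a^2b/(2(1-a))\big)^{1/2}$. By (4) and Lemma 2.2, $\langle g,e\rangle\le2\sigma XY$.

Apply the first inequality of (4) to $V$, whose gradient is $(1+b)$-Lipschitz. Using (9), $\psi\|d\|^2=X^2$ and $1-\ell(1+b)/2=\sigma^2+\vartheta/2$, we obtain

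$$V(Tw)\le V(w)-\ell\psi\Big[\big(\sigma^2+\tfrac\vartheta2\big)X^2-2\sigma XY+Y^2+m\|y-p\|^2\Big].$$

The quadratic form in $(X,Y)$ has determinant $\vartheta/2$ and trace in $(0,2)$, so it is at least $\frac\vartheta4(X^2+Y^2)$. Since $\psi\ge1/2$ and $X^2\ge(1-a)\|r\|^2$, the first inequality in (6) follows. The second follows from $m<1$ and $\frac12\|w-p\|^2\le\|r\|^2+\|y-p\|^2$. □

**Theorem 4.2** *Let Assumptions A and B hold, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *If $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\tau_n\|x_n-x_{n-1}\|/\alpha_n\to0$, then $x_n$ converges strongly to the minimum-norm solution $p$.*

(ii) *If $\alpha_n=\tau_n=0$, then $\sum_n\|w_n-y_n\|^2<\infty$ and $V(x_{n+1})\le(1-\eta m)V(x_n)$ for $n\ge1$.*

*Proof* Part (ii) is immediate from (6).

For (i), write $w_n=(1-\alpha_n)x_n+\alpha_nh_n$, where $h_n=(1-\alpha_n)\tau_n(x_n-x_{n-1})/\alpha_n\to0$. By (6) and convexity,

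$$V(x_{n+1})\le V(w_n)\le(1-\alpha_n)V(x_n)+\alpha_nV(h_n).$$

So $\{V(x_n)\}$, $\{x_n\}$ and $\{w_n\}$ are bounded. The sequence $t_n=\langle V'(w_n),h_n-p\rangle$ is then bounded as well. Convexity also gives

$$V(w_n)\le V\big((1-\alpha_n)x_n+\alpha_np\big)+\alpha_nt_n\le(1-\alpha_n)V(x_n)+\alpha_nt_n .$$

Hence

$$V(x_{n+1})\le(1-\alpha_n)V(x_n)+\alpha_nt_n-\eta\big(\|w_n-y_n\|^2+f(w_n)\big).$$

Take a subsequence with $\liminf_j\big(V(x_{n_j+1})-V(x_{n_j})\big)\ge0$. Along it, $w_n-y_n\to0$ and $f(w_n)\to0$. By (4), also $f'(w_n)\to0$ along it.

Let $x^*$ be a weak cluster point of $\{w_{n_j}\}$. We have $c_i(w_n)\le\|c_i'(w_n)\|\|w_n-y_n\|$, so weak lower semicontinuity gives $x^*\in C$. By (7) and monotonicity,

$$\gamma\langle Fz,y_n-z\rangle\le2\|w_n-y_n\|\|y_n-z\|,\quad\forall z\in C.$$

Passing to the limit and using Minty's lemma, we get $x^*\in VI(C,F)$. As $p=P_{VI(C,F)}0$, it follows that

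$$\limsup_jt_{n_j}=\limsup_j\langle w_{n_j}-p,-p\rangle\le0 .$$

Lemma 2.1 now gives $V(x_n)\to0$. □

*Remark 4.3* Lemma 4.1 uses the definition of $y$ only through (8), so it extends to three-operator splitting. Let $p$ solve $0\in\mathcal Mx+Fx+\varphi'(x)$, where $\mathcal M$ is maximal monotone and $\varphi$ is convex with $\Lambda$-Lipschitz gradient. Take

$$y=(I+\gamma\mathcal M)^{-1}\big(w-\gamma Fw-\gamma\varphi'(w)\big),\qquad f(x)=\gamma\big(\varphi(x)-\varphi(p)-\langle\varphi'(p),x-p\rangle\big).$$

Monotonicity gives $\langle d,y-p\rangle\ge m\|y-p\|^2+\langle g,y-p\rangle$, and convexity gives $\langle g,w-p\rangle\ge f(w)$. So (8) holds, and (6) holds under Assumption B. For comparison, the separating-hyperplane analysis of Giselsson [11], which allows any cocoercive operator in place of $\varphi'$, requires $b<4$.

We turn to local rates. For the rest of this section, Assumptions A and C hold and $\alpha_n=0$. After a translation we may assume that $p=0$.

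Let $P$ be the orthogonal projection onto $\{z:\langle c_i'(0),z\rangle=0,\ i\in\mathcal A\}$, and let $Q=I-P$. Define

$$Ax=\gamma(Fx-F0),\qquad B=\gamma\sum_{i\in\mathcal A}\lambda_ic_i''(0),\qquad\|z\|_B^2=\langle Bz,z\rangle .$$

The possibly nonlinear map $A$ is $a$-Lipschitz and $m$-strongly monotone. The operator $B$ is self-adjoint with $0\preceq B\preceq bI$, so $\|Bz\|\le\sqrt b\,\|z\|_B$. For $w\in H$ put

$$\bar y=P(w-Aw-Bw),\qquad\bar r=w-\bar y=Qw+P(Aw+Bw),$$

$$\bar e=Aw-A\bar y,\qquad\bar d=\bar r-\bar e,\qquad u=\psi(w)\bar d .$$

**Lemma 4.4** *We have $y=\bar y+o(\|w\|)$ and $Tw=w-\ell u+o(\|w\|)$ as $w\to0$. Moreover, for all $w$,*

$$\langle\bar d,w+Bw\rangle=\|\bar r\|^2+\|w\|_B^2+\langle A\bar y,\bar y\rangle-\langle\bar e,\bar r+Bw\rangle. \tag{10}$$

*If $a\le1/4$, then $\psi\ge4/5$ and $\|u-\bar r\|\le3a\|\bar r\|$.*

*Proof* Consider $\tilde y=w-\gamma Fw-\gamma\sum_{i\in\mathcal A}\lambda_i(w)c_i'(w)$, where the numbers $\lambda_i(w)$ are determined by

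$$c_i(w)+\langle c_i'(w),\tilde y-w\rangle=0,\quad i\in\mathcal A. \tag{11}$$

Near $0$ this is a linear system with an invertible Gram matrix and Lipschitz coefficients, and $\lambda_i(0)=\lambda_i$. Hence $\lambda_i(w)=\lambda_i+O(\|w\|)$ and $\tilde y=O(\|w\|)$. For small $w$, the $\lambda_i(w)$ are positive and $\tilde y$ satisfies the remaining inequalities in (2). Therefore $\tilde y=y$.

From (11) we get $\langle c_i'(0),y\rangle=O(\|w\|^2)$ for $i\in\mathcal A$, so $Qy=O(\|w\|^2)$. Since $PF0=0$ and $Pc_i'(0)=0$,

$$Py=P(w-Aw)-\gamma\sum_{i\in\mathcal A}\lambda_i(w)P\big(c_i'(w)-c_i'(0)\big)=\bar y+o(\|w\|).$$

This proves the first expansion. The second follows because $A$ is Lipschitz and $\psi$ is bounded.

Next, $\bar y=P\bar y$ gives $\langle\bar r,\bar y\rangle=\langle Aw+Bw,\bar y\rangle$, that is, $\langle\bar d,\bar y\rangle=\langle A\bar y+Bw,\bar y\rangle$. Adding $\langle\bar d,\bar r+Bw\rangle$ to both sides gives (10).

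Finally, Lemma 2.2 gives $\psi\ge1/(1+a)$ and

$$\|u-\bar r\|\le|\psi-1|\|\bar r\|+\psi\|\bar e\|\le\frac{2a}{1-a}\|\bar r\|.\qquad\square$$

**Proposition 4.5** *Let Assumptions A and C hold, and let $a^2b<4(1-a)$. Then $(\gamma,\ell,0)$ has a positive local rate for every sufficiently small $\ell$.*

*Proof* The right side of (10) is at least

$$(1-a)\|\bar r\|^2-a\sqrt b\,\|\bar r\|\|w\|_B+\|w\|_B^2+m\|\bar y\|^2\ge\Big(1-a-\frac{a^2b}4\Big)\|\bar r\|^2+m\|\bar y\|^2 .$$

This is at least a positive multiple of $\|w\|^2$. Also $\|u\|=O(\|w\|)$ and $\psi\ge1/2$. So for small $\ell$, the map $w\mapsto w-\ell u$ reduces the norm $\langle w,w+Bw\rangle^{1/2}$ by a fixed factor less than one. By Lemma 4.4, so does $T$ near $0$. □

The next lemma handles inertia. Its proof combines a mechanical energy with a distance estimate, as in [2–4]. Condition (13) says that, in a suitable metric, $u$ behaves like the gradient of $\frac12\|s\|^2$, up to an error controlled by the dissipation $q$.

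**Lemma 4.6** *Let $[\cdot,\cdot]$ be an inner product on $H$ with an equivalent norm $|\cdot|$. Let $s:H\to H$ satisfy $s(0)=0$ and $\|s(x')-s(x)\|^2\le S|x'-x|^2$, and let $\nu\ge\sqrt m$. Suppose that for every $w$ there is $q\ge\|s(w)\|^2$ such that*

$$[u,w]\ge\tfrac15q+\tfrac25m|w|^2, \tag{12}$$

$$\langle s(w),s(x')-s(x)\rangle\le[u,x'-x]+3\nu\sqrt q\,|x'-x|,\quad\forall x,x'\in H. \tag{13}$$

*If $\beta:=1-\tau\in(0,\frac12]$, $\ell S\le\frac12$ and $400\ell\nu^2\le\beta^2$, then $(\gamma,\ell,\tau)$ has local rate $\varepsilon=\ell m/(5\beta)$.*

*Proof* Consider the step that maps $(x,v)$ to $(x^+,v^+)$, where

$$w=x+\tau v,\qquad x^+=w-\ell u,\qquad v^+=x^+-x=\tau v-\ell u.$$

Let $E=|v|^2+\ell\|s(x)\|^2$. By (13),

$$\begin{aligned}\|s(x^+)\|^2-\|s(x)\|^2&\le2\langle s(w),s(x^+)-s(x)\rangle+\|s(x^+)-s(w)\|^2\\&\le2[u,v^+]+6\nu\sqrt q\,|v^+|+S\ell^2|u|^2 .\end{aligned}$$

Since $|v^+|^2+2\ell[u,v^+]=\tau^2|v|^2-\ell^2|u|^2$, we obtain

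$$E^+-E\le-(1-\tau^2)|v|^2-\tfrac12\ell^2|u|^2+6\nu\ell\sqrt q\,(|v|+\ell|u|).$$

Let $W=|\beta x+\tau v|^2-\tau|v|^2$. We have $\beta x+\tau v=\beta w+\tau^2v$ and $\beta x^++\tau v^+=\beta x+\tau v-\ell u$. Expanding the squares gives

$$W^+-W=\tau(1-\tau^2)|v|^2-2\ell\beta[u,w]+\beta\ell^2|u|^2 .$$

Put

$$\Phi=W+2E=|\beta x+\tau v|^2+(2-\tau)|v|^2+2\ell\|s(x)\|^2 .$$

We have $(2-\tau)(1-\tau^2)\ge2\beta$ and $1-\beta\ge\beta$. By Young's inequality,

$$12\nu\ell\sqrt q\,(|v|+\ell|u|)\le\beta|v|^2+\beta\ell^2|u|^2+\frac{72\nu^2\ell^2}{\beta}q,$$

and the last term is at most $\frac15\ell\beta q$. Using (12), we conclude that

$$\Phi^+-\Phi\le-\beta|v|^2-\tfrac15\ell\beta q-\tfrac45\ell\beta m|w|^2 .$$

On the other hand, $\|s(x)\|^2\le2q+2S|v|^2$, so

$$\Phi\le2\beta^2|w|^2+6|v|^2+4\ell q .$$

As $\varepsilon\le\beta/2000$, the last two displays give $\Phi^+\le(1-2\varepsilon)\Phi$.

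The function $\sqrt\Phi$ is Lipschitz in $(x,v)$ and is comparable to $\|x\|+\|v\|$. By Lemma 4.4, the step of Algorithm 3.1 from $(x_n,x_n-x_{n-1})$ differs from the step above by $o(\sqrt\Phi)$. Since $\sqrt{1-2\varepsilon}<1-\varepsilon$, it multiplies $\sqrt\Phi$ by at most $1-\varepsilon$ whenever $\Phi$ is small enough. □

**Theorem 4.7** *Let Assumptions A and C hold. Each of the following triples satisfies Assumption B and has the stated local rate $\varepsilon$.*

(i) *If $\chi\ge8$:*
$$\gamma=\frac1{3L\chi^{1/3}},\quad\ell=\frac1{400\chi^{2/3}},\quad\tau=1-\chi^{-1/3},\qquad\varepsilon=\frac1{6000\,\kappa\chi^{2/3}}.$$

(ii) *If $\chi\ge200\kappa$:*
$$\gamma=\frac1{2\Lambda},\quad\ell=\frac14,\quad\tau=1-\sqrt{50\kappa/\chi},\qquad\varepsilon=\frac1{300\,\kappa^{3/2}\chi^{1/2}}.$$

(iii) *If $\chi\ge2$:*
$$\gamma=\frac1{2\Lambda},\quad\ell=\frac14,\quad\tau=0,\qquad\varepsilon=\frac1{110\,\kappa\chi}.$$

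*Proof* (i) Here $a\le1/6$, $b\ge1$, $a^2b=1/27$ and $\ell b=1/1200$, so Assumption B holds. We apply Lemma 4.6 with $\nu=1$ and

$$[x,z]=\langle(I+B+bQ)x,z\rangle,\qquad s(x)=P(Ax+Bx),\qquad q=\|\bar r\|^2+\|w\|_B^2+b\|Qw\|^2 .$$

Then $s(w)=P\bar r$ and $Q\bar r=Qw$. In particular $q\ge\|s(w)\|^2$. For $z=x'-x$ we have $\|s(x')-s(x)\|\le a\|z\|+\sqrt b\,\|z\|_B$, so we may take $S=2b$.

By (10),

$$[\bar d,w]=q+\langle A\bar y,\bar y\rangle-\langle\bar e,\bar r+Bw+bQw\rangle .$$

The last inner product is at most $a\sqrt q\cdot\sqrt{3bq}=q/3$. Also $|w|^2\le2(\|\bar y\|^2+q)$ and $m\le1/6$. Hence

$$[\bar d,w]\ge\tfrac23q+m\|\bar y\|^2\ge\tfrac12q+\tfrac m2|w|^2 .$$

As $\psi\ge4/5$, (12) follows.

For (13), the term $\langle\bar r,Bz\rangle$ cancels in the following difference:

$$\begin{aligned}\langle s(w),s(x')-s(x)\rangle-[\bar r,z]&=\langle P\bar r,Ax'-Ax\rangle-\langle\bar r,z\rangle-\langle Qw,Bz\rangle-b\langle Qw,Qz\rangle\\&\le(1+a)\|\bar r\|\|z\|+\sqrt b\,\|Qw\|\big(\|z\|_B+\sqrt b\,\|Qz\|\big)\\&\le\sqrt{2q}\,|z| .\end{aligned}$$

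Moreover, $|u-\bar r|\le\sqrt{3b}\cdot3a\|\bar r\|\le\sqrt q$. This proves (13). Finally, $\beta=\chi^{-1/3}\le1/2$, $\ell S\le1/2$ and $400\ell=\beta^2$. Lemma 4.6 gives the rate $\ell m/(5\beta)=1/(6000\kappa\chi^{2/3})$.

(iii) Here $b=1/2$, $a\le1/4$ and $m=1/(2\kappa\chi)$. So $\vartheta\ge19/12$ and $\eta\ge19/512$. By Theorem 4.2(ii) and $\frac12\|x\|^2\le V(x)\le\frac34\|x\|^2$, the triple has local rate $\eta m/2\ge1/(110\kappa\chi)$.

(ii) Assumption B holds as in (iii). Put $\nu=a/\sqrt m=\sqrt{\kappa/(2\chi)}\le1/20$. Then $m\le a\le\nu^2$ and $\beta=10\nu$.

Let $G=I-B$, so that $\frac12I\preceq G\preceq I$. Let $R=I-PG$ and $\Pi=G^{1/2}PG^{1/2}$, so that $0\preceq\Pi\preceq I$. We apply Lemma 4.6 with

$$[x,z]=\langle Gx,z\rangle,\qquad s(x)=(I-\Pi)^{1/2}G^{1/2}x,\qquad q=\|s(w)\|^2+m\|w\|^2,\qquad S=1 .$$

From $G^{1/2}R=(I-\Pi)G^{1/2}$ we get $\langle s(w),s(z)\rangle=[Rw,z]$ and $|Rw|\le\|s(w)\|$. Since $\bar r=Rw+PAw$, we have

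$$\|Rw\|\le\sqrt{2q},\qquad\|Aw\|\le a\|w\|\le\nu\sqrt q,\qquad\|\bar r\|\le\tfrac32\sqrt q,\qquad\|u-\bar r\|\le\tfrac92a\sqrt q .$$

Therefore

$$[u,w]=\|s(w)\|^2+\langle Aw,w-Rw\rangle+[u-\bar r,w]\ge(1-6\nu)q\ge\tfrac35q,$$

which implies (12). Also $|u-Rw|\le(\nu+\frac92a)\sqrt q\le3\nu\sqrt q$, which gives (13). As $400\ell\nu^2=\beta^2$, Lemma 4.6 gives the rate $m/(200\nu)\ge1/(300\kappa^{3/2}\chi^{1/2})$. □

To obtain these rates from arbitrary starting points, we use the following *pause rule*. At an index $n$ that is not within a pause, take $\tau_n=\tau$ if $\tau\|x_n-x_{n-1}\|\le n^{-2}$. Otherwise start a pause, that is, take $\tau_j=0$ for $n\le j\le2n$. This is one of the choices permitted by Step 1 of [19, Algorithm 3.1] with $\theta_n=n^{-2}$.

**Corollary 4.8** *In each case of Theorem 4.7, Algorithm 3.1 with $\alpha_n=0$ and the pause rule satisfies $\limsup_n\|x_n-p\|^{1/n}\le1-\varepsilon$ for all $x_0,x_1\in H$.*

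*Proof* Let $\rho=\sqrt{1-\eta m}<1$. By (4), $\sqrt V$ is Lipschitz. Since $\|w_n-x_n\|\le n^{-2}$, (6) gives

$$\sqrt{V(x_{n+1})}\le\rho\sqrt{V(x_n)}+O(n^{-2}).$$

Hence $x_n\to p$.

If a pause starts at $n$, then $x_{2n}$ and $x_{2n+1}$ are within $O(\rho^n)$ of $p$. For large $n$, the iteration with constant $\tau$ started from these two points satisfies $\|x_j-p\|\le M'\rho_1^{\,j}$ for all $j\ge2n$. Here $\rho_1=\max\{\sqrt\rho,1-\varepsilon\}<1$, and $M'$ does not depend on $n$. If $n$ is large enough, this continuation passes every later test.

So there are only finitely many pauses. Eventually $\tau_n=\tau$ and the iterates are close to $p$, and Theorem 4.7 applies. □

## 5 Worst-case examples

The examples in this section are computed exactly. We use one observation repeatedly. Suppose that $T$ is differentiable at $p=0\in\mathbb R^2$ and that $(\gamma,\ell,\tau)$ has local rate $\varepsilon$. Letting the initial points shrink to $0$ along a ray shows that the bound in Definition 3.3 also holds for the linearized recursion. Hence Lemma 2.3 applies to every eigenvalue $1-\zeta$ of $T'(0)$.

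*Example 5.1* Let $H=\mathbb R^2$, let $h=(h_1,h_2)$ be a unit vector, and let $N>0$. For $t\ge0$ with $m^2+t^2\le a^2$, define

$$A=\begin{pmatrix}m&-t\\t&m\end{pmatrix},\qquad F\xi=\gamma^{-1}A\xi-(0,N),$$

$$c_1(\xi)=N\xi_2+\Lambda\Big(\sqrt{1+\langle h,\xi\rangle^2}-1\Big),\qquad c_{2,3}(\xi)=N^2(\pm\xi_1-1),\qquad c_4(\xi)=-N^2(\xi_2+1).$$

For $\mu>0$, Assumptions A and C hold with $p=0$, $\mathcal A=\{1\}$ and $\lambda_1=1$.

The boundary condition of [19] also holds, with $K\max_iL_i\to\Lambda$ as $N\to\infty$. Indeed, on $C\subset[-1,1]\times[-1,0]$ we have $\|F\xi\|=N+O(1)$ and $c_1'(\xi)=(0,N)+O(1)$. For large $N$, the constraints $c_1$ and $c_4$ are never active together, and neither are $c_2$ and $c_3$. So, for suitable signs, all gradients active at a given point have inner product at least $N-O(1)$ with $(\pm N^{-1/2},\pm1)$. This gives $K=1+o(1)$.

Wherever $r\ne0$, we have $\psi=(1-m)/((1-m)^2+t^2)$. By Lemma 4.4, $T'(0)=I-\ell\psi D$, where

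$$D=\begin{pmatrix}1-m&t\\-t&1-m\end{pmatrix}\begin{pmatrix}m+bh_1^2&-t+bh_1h_2\\0&1\end{pmatrix}.$$

*Case I:* $t=0$ and $h=(1,0)$. Then $T'(0)$ has the eigenvalue $1-\ell(m+b)$.

*Case II:* $t^2b>(1+t^2)(4+t^2)$ and $h=(b^{-1/2},(1-1/b)^{1/2})$. The condition on $t$ is equivalent to $t^2(b-1)>(2+t^2)^2$. Hence

$$\operatorname{tr}D=(1-m)(2+m)+t^2-t\sqrt{b-1}<0,\qquad\det D=\big((1-m)^2+t^2\big)(1+m)>0 .$$

So both eigenvalues of $T'(0)$ have real part greater than $1$, for every $\ell>0$.

*Example 5.2* Suppose that $\ell+a^2b/(1+a^2)>2$. We construct a periodic orbit of $T$. We take $\gamma=1$; the general case follows on dividing $F$ and $c_1$ by $\gamma$.

Let $H=\mathbb R\times\mathbb C^2\cong\mathbb R^5$, with points $(\xi,z_1,z_2)$. For a large integer $j$, put

$$\psi_0=\frac1{1+a^2},\qquad\omega=\frac{1-\exp(2\pi\mathrm i/j)}{\ell},\qquad\hat z=\psi_0\Big(\frac1\omega,\frac a{1-\omega}\Big).$$

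Let $\sigma(z)=jz_1+\sigma_2z_2$, with $\sigma_2\in\mathbb C$ chosen so that $\sigma(\hat z)=1/j$. Define

$$F(\xi,z)=(-1,-az_2,az_1),\qquad c_1=\xi+\tfrac b2|z_2|^2,\qquad c_2=\xi+\tfrac12|\sigma(z)|^2,$$

and add four linear inequalities that express $z_2=0$. Assumption A holds with $\mu=0$, $p=0$, $\lambda_1=1$ and all other multipliers zero.

Put

$$\hat r=(1-a\hat z_2,\hat z_2),\qquad\hat\xi=\operatorname{Re}(\hat r_1-\hat z_1)+\frac1{2j^2},\qquad w=(\hat\xi,\hat z),\qquad\hat y=(\hat\xi,\hat z-\hat r).$$

We check that $\hat y=P_{C(w)}(w-Fw)$ for large $j$.

- The last coordinate of $\hat y$ is zero.
- Since $\sigma(\hat r)=j(\hat r_1-\hat z_1)+1/j$, the linearization of $c_2$ at $w$ vanishes at $\hat y$.
- The linearization of $c_1$ at $w$ takes the value $\hat\xi-\frac b2|\hat z_2|^2$ at $\hat y$. As $\operatorname{Re}(1/\omega)=\ell/2$ and $\omega\to0$, this tends to $\frac{\psi_0}2(2-\ell-\psi_0a^2b)<0$ when $j\to\infty$.
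- The first two coordinates of both $w-Fw-\hat y$ and $c_2'(w)$ are $(1,1)$. So their difference is normal to the subspace $z_2=0$.

These are the optimality conditions for the projection. It follows that $d=(0,1,(1+a^2)\hat z_2-a)$, $\psi=\psi_0$ and $\psi d=(0,\omega\hat z)$. Hence

$$Tw=\big(\hat\xi,\exp(2\pi\mathrm i/j)\hat z\big).$$

The map $T$ commutes with multiplication of $z$ by unimodular scalars, so the orbit of $w$ has period $j$. This example does not satisfy the boundary condition of [19], because $C$ has empty interior.

**Theorem 5.3** *Let $L,\Lambda>0$ and $0<\gamma<1/L$.*

(i) *If $a^2b\ge2(1+a^2)$, then for every $\ell\in(0,2)$ there is a problem in $\mathbb R^5$ satisfying Assumption A on which $T$ has a nonconstant periodic orbit. Along this orbit, $\|w_n-y_n\|\not\to0$.*

(ii) *If $a^2b>(1+a^2)(4+a^2)$, then there is a problem in $\mathbb R^2$, satisfying Assumptions A and C and the boundary condition of [19], on which no triple $(\gamma,\ell,\tau)$ has a positive local rate. On this problem, if $\ell$ is sufficiently small, $\tau_n=0$ and $\alpha_n\to0$, then $x_n\not\to p$ for every $x_1\ne p$.*

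*Proof* Part (i) is Example 5.2.

For (ii), take Case II of Example 5.1 with $N$ large, $\mu>0$ small and $t^2=a^2-m^2$. The eigenvalues of $T'(0)$ have modulus greater than $1$, so Lemma 2.3 excludes a positive local rate.

For the same reason, there are a norm $|\cdot|_*$ and a constant $c>1$ with $|Tw|_*\ge c|w|_*$ near $0$. If $\tau_n=0$, $\alpha_n\to0$ and $x_n\to0$, then $|x_n|_*$ is eventually nondecreasing. So $x_n=0$ for some $n$.

However, $\|r\|\le M\|w\|$ on $\mathbb R^2$ for some $M$ independent of $\ell$. Near $0$ this follows from Lemma 4.4, and elsewhere from $\|y\|\le\|w-\gamma Fw\|$. Since $\|\psi d\|\le\|r\|$, for $\ell<1/M$ the map $T$ sends no nonzero point to $0$. Hence $x_n\to0$ forces $x_1=0$. □

As $\chi\to\infty$ with $a^2b=a^3\chi$ bounded, we have $a\to0$. Thus Theorem 5.3(i) matches the constant $2$ in Theorem 4.2(ii), and Theorem 5.3(ii) matches the constant $4$ in Proposition 4.5. Theorem 5.3(ii) also shows that the cube-root order in Theorem 4.2(i) cannot be improved.

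We now show that the rates in Theorem 4.7 are optimal. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

**Theorem 5.4** *Let $\kappa\ge2$ and $\chi\ge1000$. Let $\varepsilon^*$ be the supremum of all $\varepsilon$ for which some triple with $0<\gamma<1/L$, $0<\ell<2$ and $\tau\ge0$ has local rate $\varepsilon$ on every problem satisfying Assumptions A and C with the given $\mu,L,\Lambda$. Define $\varepsilon^*_{\ell\ge1/4}$ and $\varepsilon^*_{\tau=0}$ in the same way, under the indicated restrictions. Then*

$$\frac1{\varepsilon^*}\asymp\min\{\kappa\chi^{2/3},\kappa^{3/2}\chi^{1/2}\},\qquad\frac1{\varepsilon^*_{\ell\ge1/4}}\asymp\min\{\kappa\chi,\kappa^{3/2}\chi^{1/2}\},\qquad\frac1{\varepsilon^*_{\tau=0}}\asymp\kappa\chi .$$

*Proof* Theorem 4.7 shows that these orders are attained. If $\chi<200\kappa$, then $\kappa\chi\le15\kappa^{3/2}\chi^{1/2}$, so its part (iii) can be used in place of part (ii).

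Conversely, suppose that $(\gamma,\ell,\tau)$ has local rate $\varepsilon$ on all such problems. By Lemma 2.3, Case I of Example 5.1 gives $\ell b<2$. Case II must be impossible for $t^2=a^2-m^2\ge\frac34a^2$, so $\frac34a^2b<10$. Therefore

$$\ell<\frac2{a\chi},\qquad a^3\chi<14,\qquad a<\frac14,\qquad m<\frac18,\qquad\ell m<\frac2{\kappa\chi}\le10^{-3}. \tag{14}$$

Next consider the planar problems with $F=\gamma^{-1}A$, where $A$ is as in Example 5.1, and with the single inactive constraint $c_1\equiv-1$. Here $T$ is linear and has the eigenvalue $1-\zeta$, where

$$\zeta=\ell\psi\big(m-m^2+t^2+\mathrm it(1-2m)\big),\qquad\psi=\frac{1-m}{(1-m)^2+t^2}\in\Big[\frac45,\frac43\Big].$$

For $t=0$ we have $\zeta=\ell m$. Lemma 2.3 gives $\tau(1-\ell m)<1$ and

$$\varepsilon\le\frac{2\ell m}{\beta_0},\qquad\text{where }\beta_0:=1-\tau+(1+\tau)\ell m>\ell m. \tag{15}$$

If $\tau\le1/2$, then $\varepsilon\le4\ell m\le8/(\kappa\chi)$. This proves all three claims in that case.

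Now let $\tau>1/2$, and take $t=\min\{\sqrt m,a/2\}$. This is admissible because $m\le a/2$. Then $\operatorname{Re}\zeta\le3\ell m$ and $\operatorname{Im}\zeta\ge\frac35\ell t$. Consequently $\varrho=|1-\zeta|\ge1-3\ell m>0.99$. It follows that $\tau(1+\tau)^2\varrho>1$ and, by Lemma 2.3, $\tau<1.02$. Moreover,

$$0<1-\tau\varrho\le\beta_0+(2\tau-1)\ell m\le3\beta_0 .$$

So (5) gives $\frac9{25}\ell^2t^2\le108\beta_0^2\ell m$, that is, $\beta_0^2\ge\ell t^2/(300m)$. Substituting this in (15), we obtain

$$\varepsilon\le35\max\Big\{\sqrt\ell\,m,\ \frac{2\sqrt\ell\,m^{3/2}}a\Big\}.$$

By (14) and $m=a/\kappa$,

$$\frac{\sqrt\ell\,m^{3/2}}a\le\frac{\sqrt2}{\kappa^{3/2}\chi^{1/2}},\qquad\sqrt\ell\,m\le\frac{\sqrt{2a}}{\kappa\sqrt\chi}\le\frac3{\kappa\chi^{2/3}} .$$

This proves the claim for $\varepsilon^*$. If $\ell\ge1/4$, then also $\sqrt\ell\,m\le2\ell m\le4/(\kappa\chi)$, which proves the remaining claim. □

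## 6 Conclusion

We determined what relaxation and inertia contribute to the outer approximated projection and contraction method with a constant step size. Under-relaxation enlarges the admissible step size to order $(L^2\Lambda)^{-1/3}$, and this order is sharp for large $\Lambda/L$.

For the unanchored method on nondegenerate strongly monotone problems, the longer step alone does not improve the order of the worst-case local rate. When $\kappa\ge\chi\ge1000$, neither does inertia with $\ell\ge1/4$. In that regime the two together reduce the number of iterations per digit from order $\kappa\chi$ to order $\kappa\chi^{2/3}$, and no constant parameters in the range considered do better.

The constants in Theorem 4.7 are not optimized, and we do not estimate when the asymptotic regime begins. Under the stronger boundary condition of [19], our results place the global critical value of $\gamma^3L^2\Lambda$ only between $2+o(1)$ and $4+o(1)$. We have not treated self-adaptive step sizes, optimal time-varying parameters, or accelerated rates at degenerate solutions.
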